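# On Bayes-Optimal Policies for the Beta–Bernoulli Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-horizon Bernoulli bandit with independent Beta priors is the standard model of Bayesian exploration. Its optimal policy is usually called intractable because its dynamic program is exponentially large. This paper proves that deciding which arm an optimal policy pulls is PSPACE-complete. The horizon is in unary, and the Beta parameters are positive integers in binary. The hard instances are therefore posterior states of the uniform prior, so no specially designed prior is involved. Unlimited preprocessing does not remove the difficulty: all such bandits have optimal policies of polynomial circuit size if and only if PSPACE ⊆ P/poly. Both results concern exact optimality.

## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of several arms whose success probabilities are unknown (Thompson, 1933; Robbins, 1952). In the standard Bayesian version, these probabilities have independent Beta priors and the number of pulls is fixed. A policy that maximizes the expected number of successes strikes the ideal balance between exploration and exploitation.

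The Bayesian problem has been studied since the 1950s (Bradt, Johnson, & Karlin, 1956). Dynamic programming solves it with a number of states exponential in the number of arms, and it is commonly described as intractable (Niño-Mora, 2011). A large state space does not prove hardness, however. The geometrically discounted problem has the same posterior states, yet it is solved by comparing one index per arm (Gittins, 1979). The index rule is not optimal for a finite horizon (Berry & Fristedt, 1985), but this leaves open whether another efficient rule is.

The published hardness results we know of concern other models, such as arms that evolve while idle (Papadimitriou & Tsitsiklis, 1999) or have different costs (Madani, Lizotte, & Greiner, 2004). The Beta–Bernoulli model leaves a reduction very little freedom. An arm is just two numbers, all arms follow the same update rule, and they share nothing but the horizon.

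The first result of this paper is that choosing an optimal arm is nevertheless PSPACE-complete. A quantified Boolean formula is encoded in the breakpoints of a convex function of one variable (Section 3). Nearly identical Beta arms are shown to realize an online assignment problem whose items are affine functions (Section 4). The items left unused in that problem are then made to store the argument of the convex function (Section 5). The second result is that optimal policies have no small representation unless PSPACE ⊆ P/poly, however much time is spent finding one (Section 6). Related work and limitations are discussed at the end (Section 7).

## 2. Beta–Bernoulli Bandits

**Definition 1** *A Beta–Bernoulli bandit consists of a horizon $T$ in unary and positive integers $\alpha_i,\beta_i$ in binary, for $i=1,\dots,K$. After $s$ successes and $f$ failures of arm $i$, its next pull succeeds with probability*
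$$\frac{\alpha_i+s}{\alpha_i+\beta_i+s+f}.$$

This is the predictive probability under the prior Beta$(\alpha_i,\beta_i)$. That prior is the posterior of the uniform distribution after $\alpha_i-1$ successes and $\beta_i-1$ failures.

A policy maps each string of fewer than $T$ outcomes to an arm. Its value is the expected number of successes in $T$ pulls. Randomization cannot increase the optimal value, so only deterministic policies are considered. Every outcome string has positive probability, so an optimal policy acts optimally after each of them.

**Definition 2** *The next-arm problem asks, given a Beta–Bernoulli bandit and an arm, whether some optimal policy pulls that arm first.*

**Lemma 1** *The next-arm problem is in* PSPACE.

*Proof.* Evaluate the Bellman recursion depth first. Its depth is $T$. Every value is at most $T$ and is an integer multiple of $1/\prod_i\prod_{j=0}^{T-1}(\alpha_i+\beta_i+j)$, so it has polynomially many bits. □

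The following *rounding principle* is used several times. If the values of all policies are multiples of $1/Q$, then changing each value by less than $1/(2Q)$ creates no new optimal policy. Below, the values are sums of gains weighted by probabilities of the form $r^a(1-r)^b$ with $a+b\le T$. A suitable $Q$ can therefore be computed in polynomial time.

## 3. Counter Games

**Definition 3** *A counter game with $n$ rounds consists of an integer $C\ge7$, a rational $b$, and rationals $a_k>0$ and $0\le c_k\le 3a_kC^{n-k}$ for $k=1,\dots,n$. Its value functions are $\varphi_n(y)=(y-b)^+$ and*
$$\varphi_{k-1}(y)=(C-3)\varphi_k(y)+\max\{\,3\varphi_k(y+a_k)+c_k,\ \ \varphi_k(y+3a_k)+2\varphi_k(y)\,\}. \tag{1}$$
*The first term of the maximum is the short option of round $k$, and the second is the long option.*

Informally, each round has $C$ equally likely outcomes. The short option adds $a_k$ to a counter in three of them, and the long option adds $3a_k$ in one. By induction, $\varphi_k$ is $C^{n-k}$-Lipschitz.

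**Lemma 2** *Let $\Phi$ be a quantified Boolean formula with free variables $z_1,\dots,z_m$, where $m\ge0$. In polynomial time one can compute a number $n$, and then for any given $C\ge7$ a counter game with $n$ rounds, such that:*

1. *in rounds $1,\dots,m$, the short option is strictly better at every $y$;*
2. *in round $m+1$, at $y=\sum_i z_ia_i$, the long option is strictly better if $\Phi(z)$ is true, and the short option is strictly better otherwise.*

*Proof.* We first rewrite $\Phi$ using only the connective $h(A,B)=\neg A\wedge B$. We have
$$\neg A=h(A,1),\qquad A=h(0,A),\qquad A\wedge B=h(\neg A,B),\qquad A\vee B=\neg h(A,\neg B).$$
Each quantifier can thus be replaced by three levels of a complete binary tree of $h$-gates. A subtree whose leaves are all 0 provides the constant 0, and a subtree in which only the last leaf is 1 provides the constant 1. The value of a leaf is computable in polynomial time from its address. This gives a circuit $F(z,x)$, with $x\in\{0,1\}^\ell$, whose extension to shorter strings by
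$$F(z,x)=\neg F(z,x0)\wedge F(z,x1)$$
equals $\Phi(z)$ on the empty string.

Write the circuit with NAND gates, each input feeding some gate. A gate $g$ with inputs $g',g''$ is expressed by $g'+g''+2g+e=3$, where $e$ is a new 0/1 variable. Require the output to be 1. For each of the $N$ gate and slack variables $v$, add a variable $\bar v$ and the equation $v+\bar v=1$.

Combine these equations as digits in base 6, where no carries occur. The result is a single equation
$$a(z,x)+a(\mathbf v)=b_0,$$
where $a(\cdot)$ sums the positive integer weights of the variables set to 1. If $F(z,x)=1$, there is exactly one solution $\mathbf v\in\{0,1\}^{2N}$, and it has $N$ ones. Otherwise there is none.

Put $n=m+1+2\ell+2N$, $D=C^n$ and $E=25D^2$. The rounds are built from last to first. Each value function has the form
$$\varphi(y)=\text{const}+\sum_p\mu(p)(y-p)^+ .$$
We call $\mu(p)$ the mass at $p$. Initially there is mass 1 at $b_0$, and each round multiplies the total mass by $C$. For a round with parameters $a,c$, equation (1) reads
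$$\varphi'(y)=(C-3)\varphi(y)+3\varphi(y+a)+c+(\Delta(y)-c)^+,$$
$$\Delta(y)=\sum_p\mu(p)\left[(y-p+3a)^++2(y-p)^+-3(y-p+a)^+\right].$$
The bracket is a tent supported on $[p-3a,p]$, with height $2a$ at $p-a$. Two kinds of rounds are used.

A *shift* has an integer $a$, and $c$ equal to $3a$ times the total mass. The short option is then always strictly better, and
$$\mu'(p)=(C-3)\mu(p)+3\mu(p+a).$$

A *test for the integer $\mu^*$* has $c=a\mu^*$, and is used when the breakpoints are more than $3a$ apart. The tents are then disjoint. A mass $\mu$ at $p$ leaves $(C-3)\mu$ at $p$ and also produces:

- mass $3\mu$ at $p-a$, if $\mu\le\mu^*/2$;
- mass $2\mu$ at $p-a\mu^*/(2\mu)$ and mass $\mu$ at $p-a(3-\mu^*/\mu)$, otherwise.

In particular, it puts mass $\mu^*$ at $p-2a$ if $\mu=\mu^*$, and no mass there otherwise.

The $j$-th test uses $a=E^{-j}$. To check the required separation, let $\Gamma_j$ be the set of numbers $I-\sum_{i=1}^j\rho_iE^{-i}$, where $I$ is an integer and each $\rho_i\in[0,3]$ has denominator at most $2D$. By considering the first differing term, distinct elements of $\Gamma_j$ are at least $E^{-j}/(8D^2)>3E^{-j-1}$ apart. By induction, all masses are integers at most $D$, and after $j$ tests all breakpoints lie in $\Gamma_j$. The next test is therefore valid. Moreover, for any $p\in\Gamma_j$, only mass at $p$ can contribute to $p-2a$.

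Start with one shift for each variable in $\mathbf v$, using its weight. The mass at $a(z,x)$ becomes $\mu_0F(z,x)$, where $\mu_0=(3(C-3))^N$. Then alternate shifts and tests, maintaining
$$\mu\big(a(z,x)-o_j\big)=3^j\mu_0F(z,x)\quad\text{for }|x|=\ell-j,\qquad o_j=2\sum_{i=1}^jE^{-i}. \tag{2}$$
To pass from $j$ to $j+1$, shift by the weight of $x_{\ell-j}$. For $|x|=\ell-j-1$, the mass at $a(z,x)-o_j$ is now
$$3^j\mu_0\,[(C-3)F(z,x0)+3F(z,x1)].$$
This equals $3^{j+1}\mu_0$ exactly when $F(z,x)=1$. A test for that number establishes (2) for $j+1$. The number tested is at most the total mass, so the bound on $c$ holds.

Round $m+1$ has $a=c=E^{-\ell-1}$. By (2), at $y=a(z)-o_\ell-a$ we have $\Delta(y)=2a\,3^\ell\mu_0\Phi(z)$. This is greater than $c$ if $\Phi(z)$ is true, and less than $c$ otherwise. Replacing $b_0$ by $b=b_0+o_\ell+a$ translates all the functions and moves this point to $a(z)$. Finally, rounds $1,\dots,m$ are shifts by the weights of $z_1,\dots,z_m$. □

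## 4. Line Assignment

From now on, time is the number of pulls left. It runs from $T$ down to 1, so later times are smaller.

**Definition 4** *A line assignment problem consists of $T\ge2$ in unary, a rational $r$ with $0<rT\le1/2$, and at least $T$ items. Each item is an affine function $L$ with rational coefficients, called its line. Put $q=1-r$. Time $T$ is an arrival, and each other time is an arrival independently with probability $r$. At each arrival $t$, knowing only the past, the player uses one unused item $L$ and gains*
$$JL(t)=\sum_{i=0}^{t-1}q^iL(2i+1).$$

A *run policy* for a bandit stays with its arm after a success and moves to an unplayed arm after a failure. Run policies correspond to assignment policies: the arrivals are the first pull and the pulls that follow failures.

**Lemma 3** *Given a line assignment problem, one can compute in polynomial time a Beta–Bernoulli bandit with horizon $T$ and one arm per item, such that every optimal bandit policy is a run policy corresponding to an optimal assignment policy.*

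*Proof.* Consider first a surrogate problem. Every pull succeeds independently with probability $q$, and pulling an arm with counts $(s,f)$ pays $rs-qf$. Call an arm clean if it has never failed. We show that the optimal actions are exactly the clean arms with the most successes.

With $t$ pulls left there are at least $t$ clean arms. Let their success counts be $s_1\ge s_2\ge\cdots$. The proposed rule has value
$$V_t(\mathbf s)=V_t(\mathbf 0)+r\sum_i s_i\,m_i(t),$$
where $m_i(t)$ is the expected number of these $t$ pulls that are preceded by exactly $i-1$ further failures. Since $q^T\ge1/2$, we have $m_i(t)\le m_1(t)\le T$.

Pulling an arm that has failed pays a negative amount and leaves $V_{t-1}(\mathbf s)\le V_t(\mathbf s)$, so it is strictly worse. Suppose instead that $s_j<s_1$, where $j$ is the first index with its count. Write $m_i=m_i(t-1)$. Pulling arm $j$ once and then following the rule loses
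$$r\Big[(s_1-s_j)+q(m_1-m_j)-r\sum_{i<j}(s_i-s_{i+1})m_i\Big]\ge \frac r2(s_1-s_j)>0.$$
This verifies the Bellman equation and the claim. From the initial state, the optimal policies are exactly the run policies.

Next, let arm $i$ pay $g_i(s,f)=x_i+\sigma_i(rs-qf)$, where
$$x_i=\delta L_i(1),\qquad \sigma_i=1+\delta\,\frac{L_i(3)-L_i(1)}{r}.$$
Choose $\delta>0$ so small that $|x_i|,|\sigma_i-1|\le1/2$ and the rounding principle applies. Every optimal policy is still a run policy. Since $g_i(s,0)=rs+\delta L_i(2s+1)$, a run of arm $i$ started at time $t$ earns an extra $\delta JL_i(t)$ in expectation. The optimal policies therefore correspond to optimal assignments.

It remains to realize the $g_i$ by integer parameters. Let $D\ge T$ be a large power of two. Let $q'=d/D$, with $d$ odd and $|q'-q|\le1/D$. Let $e_i$ be an integer nearest to $Dx_i/\sigma_i$. Since $d$ is invertible modulo $D$, we can compute an integer
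$$\nu_i\in[D^2/\sigma_i,\ D^2/\sigma_i+D]\qquad\text{with}\qquad d\nu_i+e_i\equiv0\pmod D.$$
Put $\alpha_i=(d\nu_i+e_i)/D$ and $\beta_i=\nu_i-\alpha_i$. Both are positive for large $D$, and
$$\frac{\alpha_i+s}{\nu_i+s+f}-q'=\frac{e_i/D+(1-q')s-q'f}{\nu_i+s+f}=\frac{g_i(s,f)+O(T/D)}{D^2}.$$

Every success probability is thus within $O(1/D)$ of $q$. Under any policy, the outcome law is within $O(T/D)$ in total variation of the surrogate law. The bandit value $V$ and the perturbed surrogate value $\widetilde V$ of that policy satisfy
$$D^2(V-q'T)=\widetilde V+O(T^3/D).$$
A second application of the rounding principle, with $D$ of polynomial length, completes the proof. □

Two expressions for the gain will be needed. Define
$$u(t)=\sum_{i=0}^{t-1}q^i,\qquad H(t)=\frac1{u(t)}\sum_{i=0}^{t-1}q^i(2i+1),\qquad w_t=tq^{t-1}.$$

**Lemma 4** *For every affine $L$ and $1\le t\le T$,*
$$JL(t)=u(t)L(H(t))=w_tL(t)+r\sum_{v=1}^{t-1}w_vL(v). \tag{3}$$
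*Both $u(t)$ and $H(t)$ lie in $[t/2,t]$, and*
$$H(t+1)-H(t)=\frac{q^t\,(2t+1-H(t))}{u(t+1)}\in[1/2,2]. \tag{4}$$

*Proof.* The first equality in (3) holds because $L$ is affine. The second follows by induction from $tL(t)-(t-1)L(t-1)=L(2t-1)$. The weights $q^i$ decrease and lie in $[1/2,1]$, which gives the bounds on $u$ and $H$. The identity in (4) is the update of a weighted mean. Its bounds follow from $1\le H(t)\le t$ and $(t+1)q^t\le u(t+1)\le t+1$. □

By (3), expected gains are unchanged under *cumulative accounting*, in which an item is paid $w_vL(v)$ at the arrival $v$ where it is used and at every later arrival $v$. This gives a *dominance rule*. If $L$ and $L'$ are unused and $L>L'$ on $[1,t]$, no optimal policy uses $L'$ at time $t$. Indeed, exchanging their roles gains on every path.

We also use the following bound: the probability of at least $x$ arrivals after time $T$ is at most $(rT)^x\le2^{-x}$.

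## 5. Hardness of the Next-Arm Problem

Fix a counter game with $n$ rounds and $C=\binom W3$, where
$$W=4n^2,\qquad T=n^4,\qquad r=\frac{T^2}{2T^3+1},\qquad S=\lfloor T/4\rfloor .$$
We assume that $n$ exceeds a suitable absolute constant, which is ensured by adding dummy gates in Lemma 2. Asymptotic notation refers to $n\to\infty$ and is uniform in all other parameters.

Put $t_k=T-(k-1)W$. For $k\le n$, *block $k$* consists of the $W$ times from $t_k$ downward, called slots $1,\dots,W$. Block $n+1$ consists of the $G=T-nW-S$ times from $t_{n+1}$ down to $S+1$. A block $k\le n$ is *regular* if it contains exactly three arrivals. Block $n+1$ is regular if it contains $G$ arrivals.

Block $k$ simulates round $k$, and the items it leaves unused record the increment of the counter. Block $n+1$ makes the later value of these items so small that it matters only for near ties. If all blocks are regular, a single decision at time $S$ compares the counter with $b$.

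### 5.1 The Items

The decision at time $S$ rests on an exact tie, which is located by the function
$$\Psi(x)=w_S(x-S)+r\sum_{x<t<S}w_t(x-t)+rq^{S-2}\sum_{1\le t<x}t(x-t).$$

**Lemma 5** *The function $\Psi$ has a rational zero $\tau\in(1,S-nW)$ that is computable in polynomial time and is not an integer.*

*Proof.* The function is continuous, it is affine between consecutive integers, and $\Psi(1)<0$. At $x=S-nW$, the first two terms are $O(TnW)=o(T^2)$, while the third is positive and $\Omega(T^2)$. This gives the zero.

For an integer $x\in[1,S-1]$, substitute $r=1-q$. Then $\Psi(x)$ is a polynomial in $q$ with integer coefficients of absolute value at most $T^3$. It is nonzero at $q=1$. The actual $q$ has reduced denominator $2T^3+1$, so by the rational root theorem it is not a root. □

Let $v_0=S$, and let $v_1>v_2>\cdots$ be the arrivals after $S$. Call $i$ *active* if $v_i$ exists and either $i\le1$ or $v_i>\tau$. For $j\ge1$ define
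$$\Lambda_j(L)=\mathbb E\sum_{\substack{i\text{ active}\\ \max(i,1)=j}}w_{v_i}L(v_i),\qquad \Lambda=\sum_j\Lambda_j .$$
Each $\Lambda_j(L)$ is a nonnegative combination of $L(1),\dots,L(S)$. Its coefficients are computable in polynomial time and sum to at most $2T$. For $j\le nW$ they are not all zero, because $S-nW>\tau$. Writing $t$ for the identity function, we also have $\Lambda(\tau-t)=\Psi(\tau)=0$.

Let $M$ be a large number, and put
$$\tau_k=\frac{H(t_k)+H(t_k+1)}2,\qquad j_k=(n-k)(W-3)+1,\qquad \kappa=\sum_{k=1}^nM^k\sum_{j=j_k}^{j_k+W-4}\Lambda_j(\tau_k-t).$$
The items are as follows.

**Class 0:** $T$ copies of the zero line.

**Class $k$, for $1\le k\le n+1$:** as many items as block $k$ has times. Each has the line $M^k(\tau_k-t)$ plus a *fine part*, defined below.

**Item $B$:** the line $M^{n+2}(\tau-t)+(\kappa+b)/\Lambda(1)$.

**Item $P$:** the line $M^{n+3}(S-\tfrac12-t)$.

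The fine parts are zero, except for three items in each class $k\in\{1,\dots,n\}$. Let $\xi_k$ be the affine function with $\xi_k(H(t_k))=1$ and $\xi_k(H(t_k-1))=2$. The three fine parts, which also name their items, are
$$Y_k=\gamma_k(12\xi_k+20+\eta_k),\qquad X_k=\gamma_k(6\xi_k+2),\qquad Z_k=\gamma_k'(2\xi_k-1).$$
The scales $\gamma_k,\gamma'_k$ are determined by
$$\Lambda_{j_k}(X_k)=3a_k,\qquad \Lambda_{j_k}(Z_k)=a_k. \tag{5}$$
The numbers $\eta_k=o(1)$ are fixed in Lemma 7 and do not depend on $M$. By Lemma 4, $\xi_k=\Theta(T)$ on $[1,S]$. Hence the scales are positive, $\gamma_k'/\gamma_k=1+O(1/T)$, and $Y_k>X_k>Z_k>0$ on $[1,S]$.

The value of a policy is a polynomial in $M$. For a polynomial-time computable $Q$, all coefficients of all these polynomials are multiples of $1/Q$ and are at most $Q$ in absolute value. Take $M=4Q^2$. Policies are then ordered lexicographically by their coefficients, so all comparisons below can be made on leading coefficients.

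### 5.2 The Order of Service

At time $S$, list the unused class items as $L_1,L_2,\dots$, by decreasing class and then by decreasing fine part. Let $y_k$ be the sum of $\Lambda_j(\text{fine part of }L_j)$ over the positions $j$ occupied by class $k$.

**Lemma 6** *Every optimal policy obeys the following rules.*

1. *$P$ is used at $v_1$, if this arrival exists, and at no other time.*
2. *$B$ is not used before $S$. If it is not used at $S$, it is used exactly at the first $v_i<\tau$ with $i\ge2$.*
3. *From time $S$ on, class items are used in the order $L_1,L_2,\dots$.*
4. *Every arrival in block $k$ receives an item of class $k$.*
5. *Suppose $S$ is an arrival. If some block is irregular, $B$ is used at $S$ exactly when the last irregular block has too many arrivals. If all blocks are regular, the advantage of keeping $B$ over using it is $y_1+\dots+y_n-b$.*

*Proof.* The coefficient of $M^{n+3}$ involves only $P$. Under cumulative accounting, rule 1 collects all its positive terms and no negative ones. It is therefore the unique maximizer.

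The coefficient of $M^{n+2}$ involves only $B$. By the same argument, rule 2 is the unique best way to use $B$ after $S$. Using $B$ at $S$ instead changes this coefficient by $\Lambda(\tau-t)=0$. Using it earlier is strictly worse, because the terms $q^i(\tau-2i-1)$ in its gain are negative for $i\ge S$.

Since $\tau_k>T/3$, a line of a higher class exceeds every line of a lower class on $[1,T/3]$. Rule 3 follows from the dominance rule.

For rule 4, the leading coefficient of the gain of a class $k$ item is $f(t)=u(t)(\tau_k-H(t))$. It is negative before block $k$ and lies in $[1/4,2T^2]$ from then on. Class $k$ is thus never used before its block, since a spare zero line would be better.

Proceed by downward induction on $k$. Suppose an item of a lower class is used at time $t$ in block $k$. Class $k$ still has at least as many items as there are times left in the block, including $t$. The dominance rule excludes $t\le T/3$. For $t>T/3$, use a class $k$ item instead, and use the saved item at the time $\rho$ when the original policy exhausts class $k$. Higher coefficients are unchanged. The coefficient of $M^k$ increases by $f(t)-\mathbb Ef(\rho)$, where $f(\rho)=0$ if exhaustion never occurs.

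Exhaustion requires at least $T/12$ further arrivals. For $k=n+1$, this is because at least $t-S$ items remain. For $k\le n$, the class cannot be exhausted in its own block. By induction and rule 3, it is not used again until the $G$ items of class $n+1$ are gone. The increase is therefore at least $1/4-2T^22^{-T/12}>0$, a contradiction.

For rule 5, compare the two choices under cumulative accounting. At an active $v_i$, the sets of items used so far differ in one element. It is $L_{\max(i,1)}$ if $B$ was kept, and $B$ otherwise. At every other $v_i$ the sets coincide. The advantage of keeping $B$ is thus
$$\sum_j\Lambda_j(L_j)-\Lambda(B)=\sum_j\Lambda_j(L_j)-\kappa-b.$$

If all blocks are regular, class $n+1$ is empty and class $k$ occupies positions $j_k,\dots,j_k+W-4$. Then $\kappa$ cancels every positive power of $M$, leaving $\sum_ky_k-b$.

Otherwise, let $k$ be the last irregular block. The powers above $M^k$ still cancel. Class $k$ occupies more or fewer positions than in the regular list, and the first discrepancy is at a position at most $nW$. The coefficient of $M^k$ is therefore positive if the block has too few arrivals, and negative if it has too many. □

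### 5.3 The Choices Within a Block

Consider a block $k\le n$, and omit the subscript $k$ from item names. Associate with $Y,X,Z$ the functions $12j+20$, $6j+2$, $2j-1$ of the slot $j$. Associate the function 0 with the other items of the class.

The *score* of an item at slot $j$ is its function at $j$, plus four times the largest slope among the items that would remain. Table 1 gives the scores and their maximizers. The *table rule* follows the last column in slots 1 to 4, and uses the steepest remaining item from slot 5 on.

| Nonzero items left | $Y$ | $X$ | $Z$ | $0$ | Choice |
|---|---|---|---|---|---|
| $Y,X,Z$ | $12j+44$ | $6j+50$ | $2j+47$ | $48$ | $X$ or $Y$ at 1; $Y$ at 2, 3, 4 |
| $Y,Z$ | $12j+28$ | | $2j+47$ | $48$ | $Y$ at 2, 3, 4 |
| $X,Z$ | | $6j+10$ | $2j+23$ | $24$ | $Z$ at 2, 3; $X$ at 4 |
| $X$ | | $6j+2$ | | $24$ | $0$ at 3; $X$ at 4 |
| $Z$ | | | $2j-1$ | $8$ | $0$ at 3, 4 |

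Table 1: Scores in the reachable states that contain a nonzero item.

The table rule leaves one real choice, at slot 1. In a regular block, its consequences follow from Table 1 and (5).

- If $X$ is used at slot 1, then $Z$ is left exactly for the arrival sets $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$. In these cases $y_k=a_k$.
- If $Y$ is used at slot 1, then $X$ is left exactly for the arrival set $\{1,2,3\}$. In this case $y_k=3a_k$.
- In every other regular case, including those with no arrival at slot 1, all three items are used and $y_k=0$.

These are the short and long options of round $k$.

**Lemma 7** *Numbers $\eta_k=o(1)$ with the following property can be computed in polynomial time. Suppose blocks $1,\dots,k-1$ are regular, and let $y=y_1+\dots+y_{k-1}$. Then every optimal policy follows the table rule in block $k$. At an arrival in slot 1, it uses $X_k$ if the short option of round $k$ is strictly better at $y$, and $Y_k$ if the long option is.*

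*Proof.* Define the *reference schedule* by the rules of Lemma 6, with $B$ used at an arrival at $S$ whenever all blocks are regular. Under this schedule, the class served at each time depends only on the arrivals. Let $R_k$ be the gain that the fine parts of class $k$ would obtain under it. This gain depends only on the arrivals and on the choices made in block $k$.

Policies obeying Lemma 6 agree in all positive powers of $M$. By rule 5, the optimal ones maximize
$$\mathbb E\big[R_1+\dots+R_n+\mathbf 1_{\mathcal E}\,(y_1+\dots+y_n-b)^+\big], \tag{6}$$
where $\mathcal E$ is the event that all blocks are regular and $S$ is an arrival.

Let $U_k$ be the optimal conditional value of (6) at the end of block $k$, with $R_1,\dots,R_k$ omitted. If one of the first $k$ blocks is irregular, $U_k$ does not depend on past choices. We prove by downward induction that otherwise
$$U_k=\text{const}+p_k\,\varphi_k(y_1+\dots+y_k),\qquad p_k=(r^3q^{W-3})^{n-k}\,r^{G+1}. \tag{7}$$
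This holds for $k=n$. Assume it for $k$, and consider block $k$ after regular earlier blocks. All estimates below are in units of $\gamma_ku(t_k)$.

*Gains after the block.* The fine parts of class $k$ are $O(\gamma_kT)$ on $[1,T]$. Their gains, $a_k$, and all possible values of $y_k$ are therefore $O(T)$ units. A leftover item is used only if class $n+1$ is exhausted, which has probability at most $2^{-G}$. The function $p_k\varphi_k$ has Lipschitz constant at most $p_kC^{n-k}\le2^{-G}$. Hence, for a given number of arrivals in block $k$, the choices in that block affect subsequent gains by $o(1)$ units.

*Gains within the block.* Each factor in (4), and also $u(t)$, varies by a factor $1+O(W/T)$ over the block. At slot $j$ we thus have $\xi_k(H(t))=j+O(jW/T)$. By (3), the fine gain of an item is its associated function at $j$, with error $j\cdot o(1)$.

Two or more further arrivals in the block contribute $O(W(rW)^2)=o(1)$ in expectation. A single further arrival is best served, up to the stated error, by the steepest item, because the four functions are ordered by slope for $j\ge1$. Since $rW^2/2\to4$, the rest of the block after slot $j$ is worth
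$$4(1-j^2/W^2)\cdot(\text{largest remaining slope})+o(1). \tag{8}$$
The table rule also attains (8).

For $j\le4$, the values of the available choices are therefore their scores, up to a common term and an error $o(1)$. Apart from the tie at slot 1, every choice in Table 1 wins by at least 1. For $j\ge5$, suppose a nonzero item remains, and let $d\ge2$ be the gap between the two largest slopes. The steepest item wins by at least $d(j-4)-1\ge j/5$, less an error $j\cdot o(1)$. Every optimal policy thus follows the table rule.

*Choice of $\eta_k$.* Condition on regular earlier blocks and an arrival at slot 1, and follow the table rule. Let $d_k(\eta_k)$ be $\mathbb ER_k$ when $X_k$ is used first, minus $\mathbb ER_k$ when $Y_k$ is used first. Both the schedule and the table rule are fixed, so $d_k$ is an affine function that does not depend on $y$, $M$, or the other $\eta_i$.

Its coefficients are computable in polynomial time by a forward recursion on probabilities. The state of the recursion consists of:

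- the time and the number of arrivals in the current block;
- which of $Y_k,X_k,Z_k,P,B$ remain;
- the number of items left in class $k$, and the total number left in higher classes;
- whether the last irregular block, if any, had too many or too few arrivals.

By the tie in Table 1 and (8), $d_k(\eta)=-(1+o(1))\eta+o(1)$ units. Define $\eta_k$ by the exact equation
$$d_k(\eta_k)=r^2q^{W-3}p_k\,c_k .$$
The right side is $o(1)$ units, because $c_k\le3a_kC^{n-k}$. Hence $\eta_k=o(1)$, as required.

*The choice at slot 1.* Given an arrival at slot 1, each regular arrival set containing that slot has probability $r^2q^{W-3}$. By (7), the advantage of $X_k$ over $Y_k$ is exactly
$$r^2q^{W-3}p_k\,\big[\,3\varphi_k(y+a_k)+c_k-\varphi_k(y+3a_k)-2\varphi_k(y)\,\big].$$
This proves the assertion about slot 1.

Finally, let $k\ge2$. Before the block starts, each of its $C$ regular arrival sets has probability $r^3q^{W-3}$. Take the policy that uses $Y_k$ first as the baseline, and add $r$ times the positive part of the advantage. By (1), the result is
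$$U_{k-1}=\text{const}+r^3q^{W-3}p_k\,\varphi_{k-1}(y),$$
which is (7) for $k-1$. □

**Theorem 1** *The next-arm problem for Beta–Bernoulli bandits is* PSPACE-*complete under polynomial-time many-one reductions.*

*Proof.* Membership is Lemma 1. Deciding a closed quantified Boolean formula $\Phi$ is PSPACE-hard (Stockmeyer & Meyer, 1973). Apply Lemma 2 with $m=0$ and $C=\binom{4n^2}{3}$. Build the assignment problem of this section, and convert it to a bandit by Lemma 3. Each step takes polynomial time.

The first pull is slot 1 of block 1. By Lemma 7, every optimal policy starts with the arm $Y_1$ if $\Phi$ is true, and with $X_1$ otherwise. □

The value of pulling an arm first is determined by the optimal values of its two successor states. These are again Beta–Bernoulli bandits, which gives the following consequence.

**Corollary 1** *Computing the optimal value of a Beta–Bernoulli bandit is* PSPACE-*hard under polynomial-time Turing reductions.*

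## 6. The Size of Optimal Policies

Theorem 1 does not exclude policies that are hard to find but easy to store and execute. A table of indices and a network trained for the given priors are examples of such representations.

**Definition 5** *A succinct policy for a bandit is a Boolean circuit that takes the outcomes observed so far and outputs the next arm.*

The circuit may depend arbitrarily on the priors and the horizon. A circuit that reads posterior counts can be converted to this form, with polynomial overhead, by replaying its earlier decisions.

The lower bound uses a technique of Liberatore (2004), in which the random history of one fixed process spells out the instance to be solved.

**Theorem 2** *There is a polynomial $p$ such that every Beta–Bernoulli bandit of description length $\lambda$ has an optimal succinct policy of size at most $p(\lambda)$ if and only if* PSPACE ⊆ P/poly.

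*Proof.* If PSPACE ⊆ P/poly, the next-arm problem has polynomial-size circuits. Composing them for $T$ steps and updating the counts gives the policy that always pulls the optimal arm of least index.

Conversely, fix a language in PSPACE. Its words of length $m$ are defined by a quantified Boolean formula $\Phi_m(z)$ of polynomial size (Stockmeyer & Meyer, 1973). Apply Lemma 2, the construction of Section 5, and Lemma 3 to $\Phi_m$. This gives a single bandit for all words of length $m$. Take a polynomial-size optimal policy for it.

Given $z$, form an outcome string as follows. In block $i\le m$, place arrivals at slots $\{1,2,3\}$ if $z_i=1$, and at slots $\{1,2,5\}$ otherwise. End with an arrival at slot 1 of block $m+1$.

By Lemmas 2 and 7, the policy starts each block $i\le m$ with $X_i$, so $y_i=z_ia_i$. Its output on the whole string is therefore $Y_{m+1}$ exactly when $\Phi_m(z)$ is true. Each bit of the string is a constant or a literal of $z$, so the language has polynomial-size circuits. □

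The inclusion PSPACE ⊆ P/poly implies PSPACE $=\Sigma_2^p$ (Karp & Lipton, 1980). Unless this collapse occurs, no polynomial-time rule that consults polynomial-size tables is optimal for all Beta–Bernoulli bandits. This holds even if the tables are built from all the priors together with unlimited computation.

## 7. Conclusions

Exact Bayes-optimal exploration is PSPACE-complete already for independent Bernoulli arms with conjugate priors. Its difficulty does not require correlation, side constraints, or priors of a complicated shape. The finite horizon is enough, and by Theorem 2 the difficulty cannot be moved to an offline phase unless PSPACE ⊆ P/poly.

The closest published hardness results for bandits use features that are absent here. Papadimitriou and Tsitsiklis (1999) prove PSPACE-hardness for restless arms whose transitions are chosen by the reduction. Madani et al. (2004) prove NP-hardness for pure exploration with arm-dependent costs. Guha and Munagala (2013) give constant-factor approximations for finite-horizon Bayesian bandits, and note the hardness of variants with switching costs or nonlinear rewards.

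Line assignment is a form of online stochastic matching, which Papadimitriou, Pollner, Saberi, and Wajc (2021) prove PSPACE-hard to approximate. Their reduction also records decisions in the items left unused, but it encodes the formula in an arbitrary bipartite graph. The Beta arms of Lemma 3 supply only a weight matrix of rank two, which is why a counter is needed. Binary counters underlie the PSPACE-hardness of cost problems in Markov decision processes (Haase & Kiefer, 2015), and packing equations into digits goes back to Karp (1972).

Conditional lower bounds on policy size were proved by Liberatore (2004) for processes described by circuits, and by Allender, Arora, Kearns, Moore, and Russell (2002) for dynamic Bayesian networks. In those models the dynamics can evaluate formulas directly. In Theorem 2 the dynamics only count successes and failures.

The results have two limitations. The Beta parameters are exponentially large, although they have polynomial length, and the gaps between the values of the arms are exponentially small. The theorems therefore do not limit algorithms that aim at low regret. They also leave open the complexity of the problem with parameters in unary, and of approximating the optimal value within an inverse-polynomial error.
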